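\documentclass[11pt]{article}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{fullpage}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Aip}{\mathcal{A}}
\newcommand{\Aipp}{\hat{\Aip}}
\newcommand{\Sh}{\mathcal{S}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\Res}{Res}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{A reflection principle for the Airy sheet and the KPZ equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider two KPZ fixed points driven by the same Airy sheet, with the initial data of one supported to the left of that of the other.
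We show that the product of their one-point distribution functions, at a common time and at any two locations, is the probability of a single explicit event.
This turns the FKG inequality into an equality.
For the Airy process it extends an identity of Baik and Liu to two arbitrary points and two arbitrary levels.
We prove the corresponding identity for the KPZ equation at every fixed time, and derive covariance and decoupling inequalities for such separated data.
The proof is based on an identity for the strict-weak polymer.
\end{abstract}

\section{Introduction and results}

\subsection{Airy process}

We begin with the notation.

\begin{defn}
Write $F_2$ for the GUE Tracy-Widom distribution function and $\Aip(\tau)$, $\tau\in\R$, for the Airy process of \cite{PS}, a stationary process with marginal law $F_2$.
Put $\Aipp(\tau):=\Aip(\tau)-\tau^2$.
\end{defn}

A few functionals of the whole path of $\Aipp$ have simple laws.
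The first example, due to Johansson \cite{Jo}, is that $2^{2/3}\sup\Aipp$ has the GOE Tracy-Widom distribution.
Our starting point is the following identity of Baik and Liu.

\begin{thm}[\cite{BL}]\label{thm:BL}
For all real $x$,
\begin{equation}
	\Prob\left[\sup_{\tau\in\R}\frac{\Aipp(\tau)+\Aipp(-\tau)}2\le x\right]=F_2(x)^2 .
\end{equation}
\end{thm}

The left side involves one Airy process, while the right side is a probability for two independent ones.
In \cite{BL} the square comes from last passage percolation with a half-turn symmetry \cite{BR}.
We show that it is one case of a general rule for representing two independent KPZ heights in a single random environment.
For the Airy process the rule is as follows.

\begin{thm}\label{thm:airy}
For all $\tau_1\le\tau_2$ and all $a,b\in\R$,
\begin{equation}\label{eq:airy}
	\Prob\left[\Aipp(\tau_1)\le a,\ \Aipp(\tau_2)\le b,\ \sup_{s\ge0}\big(\Aipp(\tau_1-s)+\Aipp(\tau_2+s)\big)\le a+b\right]
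	=F_2(a+\tau_1^2)\,F_2(b+\tau_2^2).
\end{equation}
\end{thm}

The first two events in~\eqref{eq:airy} are positively correlated by the FKG inequality, and the third event removes exactly the excess probability.
Taking $\tau_1=\tau_2=0$ gives the joint law
\begin{equation}\label{eq:joint}
	\Prob\left[\Aipp(0)\le a,\ \sup_{\tau\in\R}\frac{\Aipp(\tau)+\Aipp(-\tau)}2\le x\right]=F_2(a)\,F_2(2x-a),\qquad a\le x.
\end{equation}
The case $a=x$ is Theorem~\ref{thm:BL}.
We call~\eqref{eq:airy} a reflection principle because the reflected level $2x-a$ enters~\eqref{eq:joint}, as it does in the joint law of Brownian motion and its maximum.

\subsection{Airy sheet}

\begin{defn}
Let $\Sh(x,y)$ be the Airy sheet of \cite{DOV}.
For a function $f:\R\to[-\infty,\infty)$ which is not identically $-\infty$, set
\begin{equation}
	h^f(y):=\sup_{x\in\R}\big(f(x)+\Sh(x,y)\big)\in(-\infty,\infty].
\end{equation}
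We say that $f$ is supported on a set if $f=-\infty$ off that set.
The narrow wedge at $x$ is the function which equals $0$ at $x$ and $-\infty$ elsewhere.
\end{defn}

The Airy sheet is continuous, its law is invariant under exchanging the two arguments, and $\Sh(x,x+\cdot)$ has the law of $\Aipp$ for each $x$.
For the usual class of initial data, $h^f$ is the KPZ fixed point at time $1$ \cite{MQR,NQR}.
Given two points $y,y'$, we always write
\[
	y_-:=\min\{y,y'\},\qquad y_+:=\max\{y,y'\}.
\]
The next theorem is our main result.

\begin{thm}\label{thm:sheet}
Suppose that $f$ is supported on $(-\infty,x_0]$ and $g$ is supported on $[x_0,\infty)$ for some $x_0\in\R$.
Let $y,y'\in\R$ be in either order, and set
\begin{equation}\label{eq:M}
	M:=\sup_{s\ge0}\big(h^f(y_++s)+h^g(y_--s)\big).
\end{equation}
Then for all $a,b\in\R$,
\begin{equation}\label{eq:sheet}
	\Prob\big[h^f(y)\le a,\ h^g(y')\le b,\ M\le a+b\big]=\Prob\big[h^f(y)\le a\big]\,\Prob\big[h^g(y')\le b\big].
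\end{equation}
\end{thm}

Theorem~\ref{thm:airy} is the case in which $f$ and $g$ are both the narrow wedge at $0$.
Narrow wedges at two different points give an identity for an arbitrary pair $\Sh(x,y)$, $\Sh(x',y')$ of entries of the sheet.
If $x\le x'$ and $y\ge y'$, the two geodesics must cross, and shift invariance \cite{BGW,Da} reduces the law of the pair to that of the Airy process.
Shift invariance gives no such reduction if $x<x'$ and $y<y'$, but~\eqref{eq:sheet} holds there too.

We give two consequences.
The first says that, for separated initial data, the covariance is largest for narrow wedges at the inner ends of the supports.

\begin{cor}\label{cor:cov}
Let $x\le x'$ and $y,y'\in\R$.
Suppose that $f$ is supported on $(-\infty,x]$, that $g$ is supported on $[x',\infty)$, and that $h^f(y)$ and $h^g(y')$ are square integrable.
Then
\begin{equation}\label{eq:cov}
	\Cov\big(h^f(y),h^g(y')\big)=\frac12\,\E\Big[\big(M-h^f(y)-h^g(y')\big)_+^2\Big]\le\Cov\big(\Sh(x,y),\Sh(x',y')\big).
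\end{equation}
In particular, in each quadrant of the $(u,v)$ plane, $\Cov(\Sh(0,0),\Sh(u,v))$ is nonincreasing in $|u|$ and in $|v|$.
\end{cor}

For example, the maxima of $\Aip$ over two compact intervals at distance $d$ have covariance at most $\Cov(\Aip(0),\Aip(d))$, however long the intervals are.
The second consequence is a decoupling inequality which is uniform over all barriers.

\begin{cor}\label{cor:dec}
There are absolute constants $C,c>0$ with the following property.
Given $d>0$ and $\varphi:\R\to(-\infty,\infty]$, let $E_-$ be the event that $\Aip\le\varphi$ on $(-\infty,0]$, and let $E_+(\delta)$ be the event that $\Aip\le\varphi+\delta$ on $[d,\infty)$.
Then for every $\delta>0$,
\begin{equation}
	\Prob[E_-\cap E_+(0)]\le\Prob[E_-]\,\Prob[E_+(\delta)]+Ce^{-cd\delta}.
\end{equation}
\end{cor}

\subsection{KPZ equation and directed polymers}

Theorem~\ref{thm:sheet} is the long time limit of an identity at positive temperature.

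\begin{defn}
Let $\xi$ be space-time white noise, and let $Z_t(x,y)$ be the solution of the stochastic heat equation $\partial_tZ=\frac12\partial_y^2Z+Z\xi$ with $Z_0(x,\cdot)=\delta_x$.
For a nonzero locally finite positive measure $\mu$ on $\R$, set $Z^\mu(y):=\int Z_t(x,y)\,\mu(dx)\in(0,\infty]$.
\end{defn}

We use the continuous, strictly positive version of $Z_t$ from \cite{AJRS}.
The function $\log Z^\mu$ is the Cole-Hopf solution of the KPZ equation at time $t$.

\begin{thm}\label{thm:she}
Fix $t>0$.
Suppose that $\mu$ is supported on $(-\infty,x_0]$ and $\nu$ on $[x_0,\infty)$ for some $x_0\in\R$.
Then for all $y,y'\in\R$, with the convention $e^{-\infty}=0$,
\begin{equation}\label{eq:she}
	\E\exp\left(-Z^\mu(y)-Z^\nu(y')-\int_0^\infty Z^\mu(y_++s)\,Z^\nu(y_--s)\,ds\right)
	=\E e^{-Z^\mu(y)}\;\E e^{-Z^\nu(y')}.
\end{equation}
\end{thm}

Since $\mu$ and $\nu$ may be multiplied by constants, \eqref{eq:she} is an identity of Laplace transforms.
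It comes in turn from the strict-weak polymer of \cite{CSS,OO}.

\begin{defn}
Fix $\theta>0$.
Let $Y(m,n)$, $m\ge0$, $n\in\Z$, be independent Gamma variables with shape $\theta$ and scale $1$.
For a finitely supported $f:\Z\to[0,\infty)$, define
\begin{equation}\label{eq:rec}
	Q^f_0(n):=f(n),\qquad Q^f_{m+1}(n):=Y(m,n)\,Q^f_m(n)+Q^f_m(n-1).
\end{equation}
\end{defn}

\begin{thm}\label{thm:sw}
Let $f,g:\Z\to[0,\infty)$ be nonzero and finitely supported, with $\max\supp f\le\min\supp g$.
For $m\ge0$ and $n,n'\in\Z$, put $n_-:=\min\{n,n'\}$, $n_+:=\max\{n,n'\}$ and
\begin{equation}
	W:=\sum_{i\ge1}Q^f_m(n_++i)\,Q^g_m(n_-+1-i).
\end{equation}
Then
\begin{equation}\label{eq:sw}
	\E\exp\big(-Q^f_m(n)-Q^g_m(n')-W\big)=\E e^{-Q^f_m(n)}\;\E e^{-Q^g_m(n')}.
\end{equation}
\end{thm}

For $m=1$, $n=n'=0$, $f=u\delta_0$ and $g=v\delta_0$, this reads $(1+u+v+uv)^{-\theta}=(1+u)^{-\theta}(1+v)^{-\theta}$.

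Positive temperature analogues of other symmetry types of \cite{BR} were obtained in \cite{OSZ,BOZ,BW} through the geometric RSK and Burge correspondences.
The closest algebraic relative of~\eqref{eq:airy} that we know is Okada's formula for the product of two rectangular Schur functions \cite{Ok}.
In the partitions which occur there, opposite parts add up to a constant, and last passage distribution functions can be written in terms of rectangular Schur functions (see, e.g., \cite{Ye}).

Our proof uses joint moments.
The moment formula is of the type found in \cite{CSS} for one starting point and in \cite{BoW,BK} for several.
Lemma~\ref{lem:cauchy} is a degenerate Cauchy identity of the kind studied in \cite{Bo}, and its proof follows the Izergin-Korepin method \cite{Ko,Iz}.
We prove both in the form that we need.
The main observation is that inserting $W$ cancels the interaction between the two groups of variables in the moment formula.

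\section{Proof of Theorem~\ref{thm:sw}}

\subsection{Joint moments}

For disjoint finite sets of variables $A$ and $B$, put
\[
	\omega(A,B):=\prod_{u\in A}\prod_{v\in B}\Big(1+\frac1{u-v}\Big).
\]
For a function $F(z_1,\dots,z_r)$, set
\begin{equation}\label{eq:bracket}
	\langle F\rangle:=\oint\cdots\oint F(z)\prod_{a<b}\frac{z_a-z_b}{z_a-z_b-1}\prod_{a=1}^r\frac{dz_a}{2\pi \mathrm i},
\end{equation}
where the contours are positively oriented circles $|z_a|=R_a>0$ with $R_a>R_{a+1}+1$.
The factor indexed by $a<b$ equals $1/\omega(z_b,z_a)$.

Let $s_a$ exchange $z_a$ and $z_{a+1}$.
On Laurent polynomials define
\begin{equation}\label{eq:T}
	T_aF:=s_aF+\frac{F-s_aF}{z_a-z_{a+1}}=\omega(z_{a+1},z_a)\,s_aF+\frac{F}{z_a-z_{a+1}}.
\end{equation}
These operators satisfy $T_a^2=1$ and the braid relations; they come from the polynomial representation of the graded Hecke algebra \cite{Lu}.
Hence they generate a representation $\pi\mapsto T_\pi$ of the symmetric group $S_r$.

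The following facts are immediate from~\eqref{eq:T}.
The operator $T_a$ commutes with multiplication by $s_a$-invariant functions, and $T_aF=F$ if and only if $s_aF=F$.
If all exponents in $F$ lie in some interval, then so do all exponents in $T_aF$.
Finally,
\begin{equation}\label{eq:leibniz}
	T_a(z_aF)=z_{a+1}T_aF+F.
\end{equation}

\begin{lem}\label{lem:T}
For Laurent polynomials $F$ and $G$ we have $\langle F\,T_aG\rangle=\langle G\,T_aF\rangle$, and in particular $\langle T_aF\rangle=\langle F\rangle$.
Moreover,
\begin{equation}\label{eq:sym}
	\Sym F:=\sum_{\pi\in S_r}T_\pi F=\sum_{\sigma\in S_r}\sigma\Big(F\prod_{a<b}\omega(z_a,z_b)\Big),
\end{equation}
where $\sigma$ permutes the variables.
\end{lem}

\begin{proof}
The function $F\,T_aG-G\,T_aF$ is $z_a-z_{a+1}-1$ times an $s_a$-invariant Laurent polynomial.
The corresponding integrand in~\eqref{eq:bracket} has no pole at $z_a=z_{a+1}+1$ and is antisymmetric in $z_a,z_{a+1}$.
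We can therefore move the $z_a$ contour onto the $z_{a+1}$ contour, and the integral vanishes.

For~\eqref{eq:sym}, expand $\Sym$ as a combination of permutations with rational coefficients.
Its image consists of symmetric functions, so $\Sym F=\sum_\sigma\sigma(cF)$ for a single rational function $c$.
The order-reversing permutation arises only from the longest $\pi$, and by~\eqref{eq:T} its coefficient is $\prod_{a<b}\omega(z_b,z_a)$.
This determines $c$.
\end{proof}

Note that $\Sym 1=r!$.
Hence, if $F$ is symmetric within consecutive blocks of variables of sizes $b_1,b_2,\dots$, then
\begin{equation}\label{eq:block}
	\Sym F=\prod_ib_i!\sum_{(B_1,B_2,\dots)}F(B_1,B_2,\dots)\prod_{i<i'}\omega(B_i,B_{i'}),
\end{equation}
where the sum is over the ordered partitions of the variables with $|B_i|=b_i$.

For $k\in\Z^r$, let $k^\uparrow$ be its weakly increasing rearrangement.
Choose $\pi$ with $k=\pi k^\uparrow$ and set $\Psi_k:=T_\pi z^{k^\uparrow}$.
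This does not depend on $\pi$, since the stabilizer of $k^\uparrow$ is generated by adjacent transpositions.
For finitely supported $f_1,\dots,f_r$, put
\[
	\Psi[f_1,\dots,f_r]:=\sum_{k\in\Z^r}f_1(k_1)\cdots f_r(k_r)\,\Psi_k.
\]
The operator $T_a$ acts on this function by exchanging $f_a$ and $f_{a+1}$.
In particular the function is symmetric in $z_a,z_{a+1}$ when $f_a=f_{a+1}$.
Write $f^j$ for $j$ consecutive copies of $f$.
If $\max\supp f\le\min\supp g$, then the two groups of indices are sorted separately, and so
\begin{equation}\label{eq:factor}
	\Psi[f^j,g^l]=\Psi[f^j](z_1,\dots,z_j)\;\Psi[g^l](z_{j+1},\dots,z_{j+l}).
\end{equation}
The hypothesis on the supports is used only through~\eqref{eq:factor}.

\begin{lem}\label{lem:moment}
For $m\ge0$ and $n_1\ge\dots\ge n_r$,
\begin{equation}\label{eq:moment}
	\E\prod_{a=1}^rQ^{f_a}_m(n_a)=\Big\langle\Psi[f_1,\dots,f_r]\prod_{a=1}^r(\theta+z_a)^mz_a^{-n_a-1}\Big\rangle.
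\end{equation}
\end{lem}

\begin{proof}
For $m=0$ we must show that $\langle\Psi_k\prod_a z_a^{-n_a-1}\rangle=\prod_a1_{n_a=k_a}$.
We use induction on $r$.
Let $\kappa=\max_ak_a$, so that $\Psi_k$ has degree at most $\kappa$ in each variable.

If $n_1>\kappa$, expanding the $z_1$ contour to infinity gives $0$.
If $n_1<\kappa$, move $T_\pi$ to the other factor by Lemma~\ref{lem:T}.
All exponents of $z_r$ are then at least $\kappa-n_1-1\ge0$, so the $z_r$ integral is $0$.

If $n_1=\kappa$, the $z_1$ integral extracts the coefficient of $z_1^\kappa$ in $\Psi_k$.
Write $\Psi_k=T_\rho T_1\cdots T_{q-1}z^{k^\uparrow}$, where $k^\uparrow_q=k_1$ and $\rho$ fixes $1$.
When $F$ has degree at most $\kappa$ in each variable, the divided difference in~\eqref{eq:T} has degree less than $\kappa$ in $z_a$.
Thus $T_1,\dots,T_{q-1}$ can be replaced in turn by $s_1,\dots,s_{q-1}$ without changing the coefficient.
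It therefore equals $1_{k_1=\kappa}\Psi_{(k_2,\dots,k_r)}(z_2,\dots,z_r)$, and the case $m=0$ follows.

We now pass from $m$ to $m+1$.
Consider a maximal group of equal $n_a$'s and label its indices $1,\dots,p$.
We suppress the other indices, and write $\equiv$ for equality modulo the sum of the images of $1-T_a$, $1\le a<p$.
We claim that
\begin{equation}\label{eq:cluster}
	\prod_{a=1}^p(\theta+z_a)\,\Psi[f_1,\dots,f_p]\equiv\sum_{S\subset\{1,\dots,p\}}(\theta)_{p-|S|}\;z_{p-|S|+1}\cdots z_p\;\Psi[f_{S^c},f_S].
\end{equation}
Here $f_S$ is the list $(f_a)_{a\in S}$, and $(\theta)_q=\theta(\theta+1)\cdots(\theta+q-1)$ is the $q$th moment of a weight.

To prove~\eqref{eq:cluster}, apply it inductively to the indices $2,\dots,p$ and multiply by $\theta+z_1$.
Consider the term indexed by $S\subset\{2,\dots,p\}$, and put $S'=\{2,\dots,p\}\setminus S$ and $q=p-|S|$.
Its prefactor is $(\theta)_{q-1}z_{q+1}\cdots z_p$, which commutes with $T_1,\dots,T_{q-1}$.
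Using~\eqref{eq:leibniz} for these operators, we obtain
\[
	(\theta+z_1)\Psi[f_1,f_{S'},f_S]\equiv(\theta+q-1)\Psi[f_1,f_{S'},f_S]+z_q\Psi[f_{S'},f_1,f_S].
\]
These are the terms of~\eqref{eq:cluster} indexed by $S$ and by $S\cup\{1\}$, so the claim holds.

The product $\prod_a(\theta+z_a)^mz_a^{-n_a-1}$ is symmetric within each group.
By Lemma~\ref{lem:T} we may thus apply~\eqref{eq:cluster} to every group on the right side of~\eqref{eq:moment} at time $m+1$.
A factor $z_a$ lowers $n_a$ by one, and the new positions are still weakly decreasing.
By~\eqref{eq:moment} at time $m$, the result is the expansion of $\E\prod_aQ^{f_a}_{m+1}(n_a)$ given by~\eqref{eq:rec}.
\end{proof}

\subsection{Two summation formulas}

From now on $z=\{z_1,\dots,z_l\}$ and $w=\{w_1,\dots,w_j\}$ are finite sets of distinct variables, and we put $z'=z\setminus\{z_1\}$.
For functions of such pairs of sets, define
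\begin{equation}\label{eq:star}
	(U*V)(z;w):=\sum_{I\subset z,\ J\subset w}\omega(I,z\setminus I)\,\omega(w\setminus J,J)\,U(I;J)\,V(z\setminus I;w\setminus J).
\end{equation}
This product is associative.
Its unit $\mathbf e$ is the indicator of $(\emptyset;\emptyset)$, and every $U$ with $U(\emptyset;\emptyset)=1$ is invertible.
Let $\mathbf 1$ be the constant function $1$, and let $P(z;w):=\omega(w,z)$.

Write $\Pi(I)$ for the product of the elements of $I$.
When $\max_b|w_b|<\min_a|z_a|$, define
\begin{equation}\label{eq:K}
	K(z;w):=(-1)^{|z|}\sum\ \prod_{i\ge1}|I_i|!\,\frac{\Pi(J_i)^{i-1}}{\Pi(I_i)^i}\prod_{i<i'}\omega(I_{i'},I_i)\,\omega(J_i,J_{i'}).
\end{equation}
The sum is over all decompositions $z=I_1\sqcup I_2\sqcup\cdots$ and $w=J_1\sqcup J_2\sqcup\cdots$ into possibly empty sets with $|I_i|=|J_i|$ for all $i$.
It converges geometrically, and it is empty unless $l=j$.

\begin{lem}\label{lem:cauchy}
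We have $K*\mathbf 1=P$.
\end{lem}

\begin{proof}
We use the partial domain wall partition function (cf.~\cite{FW})
\[
	D(z;w):=\sum_{I\subset z}(-1)^{|I|}\omega(I,z\setminus I)\,\omega(w,I).
\]
It is symmetric in $z$ and in $w$, so the apparent simple poles at $z_1=z_a$ are removable.
Put $w'=w\setminus\{w_1\}$.
Then
\begin{equation}\label{eq:D}
	\Res_{z_1=w_1}D(z;w)=\omega(w_1,z')\,\omega(w',w_1)\,D(z';w'),\qquad
	\lim_{z_1\to\infty}z_1D(z;w)=(j-l+1)D(z';w).
\end{equation}
The first formula comes from the terms with $z_1\in I$.
For the second, pair $I\subset z'$ with $I\cup\{z_1\}$ and note that
\[
	\omega(I,z_1)-\omega(z_1,z'\setminus I)\,\omega(w,z_1)=\frac{j-l+1}{z_1}+O(z_1^{-2}).
\]

For a sequence $\alpha$ and a polynomial $\beta$, consider
\[
	R(z;w):=\sum_{|I|=|J|}\alpha(j-|J|)\prod_{v\in J}\beta(v)\ \omega(I,z\setminus I)\,\omega(w\setminus J,J)\,D(I;J),
\]
where $I\subset z$ and $J\subset w$.
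This function is symmetric in $z$ and in $w$.
As a function of $z_1$, its only poles are simple poles at the $w_b$.
By~\eqref{eq:D},
\[
	\Res_{z_1=w_1}R(z;w)=\beta(w_1)\,\omega(w_1,z')\,\omega(w',w_1)\,R(z';w'),\qquad
	\lim_{z_1\to\infty}R(z;w)=R(z';w).
\]
Together with $R(\emptyset;w)=\alpha(j)$, these properties determine $R$ by induction on $l$.
The right sides below have the same properties, the second one by~\eqref{eq:D}. Hence
\begin{align}
	R(z;w)&=P(z;w) &&\text{if }\alpha=1,\ \beta=-1, \label{eq:R1}\\
	R(z;w)&=(j-l)!\,\Pi(z)\,D(z;w) &&\text{if }\alpha(q)=q!,\ \beta(v)=v,\ l\le j. \label{eq:R2}
\end{align}

Let $l=j$.
Splitting off $I_1$ and $J_1$ in~\eqref{eq:K} shows that $U(z;w)=(-1)^{|z|}K(z;w)$ satisfies
\[
	\Pi(z)\,U(z;w)=\sum_{|I|=|J|}(j-|J|)!\,\Pi(J)\,\omega(I,z\setminus I)\,\omega(w\setminus J,J)\,U(I;J).
\]
By~\eqref{eq:R2}, $D$ satisfies the same recursion.
Since $\Pi(z)\ne\Pi(w)$ for $l\ge1$, the recursion determines its solution from the value $1$ at $(\emptyset;\emptyset)$.
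Thus $K=(-1)^lD$ when $l=j$, and~\eqref{eq:R1} is the assertion of the lemma.
\end{proof}

The second formula is needed when the two groups of polymers are not forced to cross.
Let $\mathcal T_{l,j}:=T_\pi$, where $\pi\in S_{j+l}$ moves the last $l$ entries of a list in front of the first $j$, keeping the order within each part.

\begin{lem}\label{lem:swap}
There is a function $L$, vanishing unless its two arguments have equal size, such that $K*L=\mathbf e$ and the following holds for all $l,j\ge0$.
If a Laurent polynomial $H(A;B)$ is symmetric in its first $j$ variables $A$ and in its last $l$ variables $B$, then
\begin{equation}\label{eq:swap}
\begin{split}
	(\mathcal T_{l,j}H)(z_1,\dots,z_l,w_1,\dots,w_j)
	=\sum_{|I|=|J|}&\omega(I,z\setminus I)\,\omega(w\setminus J,J)\,L(I;J)\,P(z\setminus I;w\setminus J)\\
	&\times H\big(I\cup(w\setminus J);\,(z\setminus I)\cup J\big).
\end{split}
\end{equation}
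\end{lem}

\begin{proof}
Expanding by~\eqref{eq:T} gives
\[
	\mathcal T_{l,j}H=\sum_Ac_A(z;w)\,H(A;A^c),
\]
where $A$ runs over the $j$-element subsets of $z\cup w$.
The rational coefficients $c_A$ do not depend on $H$, and this property determines them.
The function $\mathcal T_{l,j}H$ is fixed by $T_a$ for $a\ne l$, so it is symmetric in $z$ and in $w$.
Consequently the $c_A$ do not depend on how $z$ and $w$ are ordered.

We have $\mathcal T_{l,j}=\mathcal T_{l-1,j}\,T_1\cdots T_j$, where $\mathcal T_{l-1,j}$ acts on the variables other than $z_1$.
In the expansion of $T_1\cdots T_jH$, the first variable ends up in the second argument of $H$ only if the term containing $s_a$ is chosen in every factor.
This gives the first of the relations
\begin{align*}
	c_A(z;w)&=\omega(A,z_1)\,c_A(z';w) &&\text{if }z_1\notin A,\\
	c_A(z;w)&=\omega(w_j,A^c)\,c_{A\setminus\{w_j\}}(z;w\setminus\{w_j\}) &&\text{if }w_j\in A.
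\end{align*}
The second follows in the same way from $\mathcal T_{l,j}=\mathcal T_{l,j-1}\,T_{l+j-1}\cdots T_j$, where $\mathcal T_{l,j-1}$ acts on the variables other than $w_j$.

Now write $A=I\cup(w\setminus J)$.
Remove the elements of $z\setminus I$ by the first relation, and then those of $w\setminus J$ by the second.
We obtain~\eqref{eq:swap} with $L(I;J):=c_I(I;J)$.

Taking $H=1$ in~\eqref{eq:swap} gives $L*P=\mathbf 1$.
By Lemma~\ref{lem:cauchy}, $K*L*P=K*\mathbf 1=P$.
Since $P$ is invertible, $K*L=\mathbf e$.
\end{proof}

\subsection{The identity for moments}

Let $(f_+,f_-)=(f,g)$ if $n\ge n'$, and let $(f_+,f_-)=(g,f)$ if $n<n'$.
Then $X_\pm:=Q_m^{f_\pm}(n_\pm)$ are the two variables $Q^f_m(n)$ and $Q^g_m(n')$.
We prove that for all $l,j\ge0$,
\begin{equation}\label{eq:momid}
	\sum_{p=0}^{\min\{l,j\}}\frac{(-1)^p\,l!\,j!}{(l-p)!\,(j-p)!\,p!}\ \E\big[X_+^{l-p}X_-^{j-p}W^p\big]=\E X_+^l\ \E X_-^j.
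\end{equation}

Expand $W^p/p!$ as a sum over $\lambda_1\ge\dots\ge\lambda_p\ge1$, with coefficient $1/\prod_ib_i!$, where $b_i$ is the number of parts equal to $i$.
The positions which occur in the term indexed by $\lambda$ are, in weakly decreasing order,
\[
	n_++\lambda_1,\dots,n_++\lambda_p,\quad\underbrace{n_+,\dots,n_+}_{l-p},\quad\underbrace{n_-,\dots,n_-}_{j-p},\quad n_-+1-\lambda_p,\dots,n_-+1-\lambda_1.
\]
Apply Lemma~\ref{lem:moment}, calling the variables $z_1,\dots,z_l,w_1,\dots,w_j$.
The expectation of this term is
\[
	\Big\langle\Theta\ \Psi^{(p)}\prod_{a=1}^pz_a^{-\lambda_a}w_{j+1-a}^{\lambda_a-1}\Big\rangle,
\]
where
\[
	\Psi^{(p)}:=\Psi[f^p,f_+^{l-p},f_-^{j-p},g^p],\qquad
	\Theta:=\prod_{a=1}^l\frac{(\theta+z_a)^m}{z_a^{n_++1}}\prod_{b=1}^j\frac{(\theta+w_b)^m}{w_b^{n_-+1}}.
\]
By Lemma~\ref{lem:T}, the factor $l!\,j!$ in~\eqref{eq:momid} can be replaced by applying $\Sym$ in $z$ and in $w$ inside the bracket.
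Use~\eqref{eq:block}, and then sum over $\lambda$ and $p$.
The series converges uniformly on the contours.
Comparing with~\eqref{eq:K}, we find that the left side of~\eqref{eq:momid} equals $\langle\Theta\,\Xi\rangle$, where
\begin{equation}\label{eq:Xi}
	\Xi:=\sum_{|I|=|J|}\omega(I,z\setminus I)\,\omega(w\setminus J,J)\,K(I;J)\ \Psi^{(|I|)}(I,\,z\setminus I,\,w\setminus J,\,J).
\end{equation}
We claim that
\begin{equation}\label{eq:Xi2}
	\Xi=P(z;w)\ \Psi[f_+^l](z)\ \Psi[f_-^j](w).
\end{equation}

If $n\ge n'$, then $\Psi^{(p)}=\Psi[f^l](z)\Psi[g^j](w)$ for every $p$ by~\eqref{eq:factor}.
So~\eqref{eq:Xi2} follows from Lemma~\ref{lem:cauchy}.

If $n<n'$, put $F=\Psi[f^j]$ and $G=\Psi[g^l]$.
The function $\Psi^{(p)}=\Psi[f^p,g^{l-p},f^{j-p},g^p]$ is obtained from $\Psi[f^j,g^l]$ by applying $\mathcal T_{l-p,j-p}$ to the middle variables.
By~\eqref{eq:factor}, it is given by Lemma~\ref{lem:swap} with $H(A;B)=F(I\cup A)\,G(B\cup J)$.
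This produces a second sum, over $I'\subset z\setminus I$ and $J'\subset w\setminus J$.
Grouping the terms of~\eqref{eq:Xi} according to $\bar I=I\cup I'$ and $\bar J=J\cup J'$, we get
\[
	\Xi=\sum_{|\bar I|=|\bar J|}\omega(\bar I,z\setminus\bar I)\,\omega(w\setminus\bar J,\bar J)\,(K*L)(\bar I;\bar J)\,P(z\setminus\bar I;w\setminus\bar J)\,
	F\big(\bar I\cup(w\setminus\bar J)\big)\,G\big((z\setminus\bar I)\cup\bar J\big).
\]
Since $K*L=\mathbf e$, only $P(z;w)F(w)G(z)$ remains.
This proves~\eqref{eq:Xi2}.

The factor $P(z;w)=\omega(w,z)$ cancels every factor of~\eqref{eq:bracket} which involves both a $z$ and a $w$.
Hence $\langle\Theta\,\Xi\rangle$ splits into a product of two integrals.
By Lemma~\ref{lem:moment} they are $\E X_+^l$ and $\E X_-^j$, and~\eqref{eq:momid} follows.

\subsection{From moments to Laplace transforms}

Equation~\eqref{eq:momid} is~\eqref{eq:sw} as an identity of formal power series in $f$ and $g$.
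These series diverge in general.
We get around this by using homogeneity.

Let
\[
	\mathcal J(x):=\sum_{p\ge0}\frac{(-x)^p}{(p!)^2}=J_0(2\sqrt x),
\]
where $J_0$ is the Bessel function.
Then $\mathcal J$ is entire and $|\mathcal J|\le1$ on $[0,\infty)$.
If $\eta$ is a standard exponential variable, then $\E\mathcal J(\eta x)=e^{-x}$.
Take $\eta$ independent of everything else, let $\tilde Q$ be built from an independent copy of the weights, and set
\[
	\Phi:=e^{-Q^f_m(n)-Q^g_m(n')}\,\mathcal J(\eta W)-e^{-Q^f_m(n)-\tilde Q^g_m(n')}.
\]
We must show that $\E\Phi=0$.

Let $\mathbf Y$ be the vector consisting of $\eta$ and the finitely many weights on which $\Phi$ depends.
Regard the values of $f$ and $g$ on their supports as variables.
Then $\Phi=\Phi(f,g;\mathbf Y)$ is an entire function of all its arguments.

The polynomial $Q_m^{\delta_k}(n)$ is either zero or homogeneous of degree $m-n+k$ in the weights.
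Likewise the coefficient of $f(k)g(k')$ in $\eta W$ is either zero or homogeneous in $\mathbf Y$ of degree $(m-n+k)+(m-n'+k')$; the factor $\eta$ supplies the one missing degree.
It follows that the coefficient in $\Phi$ of each monomial in $f$ and $g$ is a homogeneous polynomial in $\mathbf Y$.
By~\eqref{eq:momid} and $\E\eta^p=p!$, each of these polynomials has mean zero.

The coordinates of $\mathbf Y$ are independent Gamma variables of scale $1$.
Therefore $\mathbf Y=\Gamma\mathbf U$, where the sum $\Gamma$ of the coordinates is independent of the vector $\mathbf U$, which lies in the unit simplex.
By homogeneity, each of the above polynomials also has mean zero when evaluated at $s\mathbf U$, for any fixed $s>0$.
Since $s\mathbf U$ is bounded, the Taylor series can now be summed under the expectation, and $\E\Phi(f,g;s\mathbf U)=0$.
Finally $|\Phi|\le2$, so we may integrate $s$ against the law of $\Gamma$.
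This completes the proof of Theorem~\ref{thm:sw}.

\section{Proof of Theorems~\ref{thm:she} and~\ref{thm:sheet}}

\subsection{The stochastic heat equation}

We first pass to the O'Connell-Yor polymer \cite{OY}.
Let $B_i$, $i\in\Z$, be independent standard Brownian motions.
For $n\ge k$, put
\[
	V(T;k,n):=e^{-T/2}\int_{0=s_{k-1}<s_k<\dots<s_n=T}\exp\Big(\sum_{i=k}^n\big(B_i(s_i)-B_i(s_{i-1})\big)\Big)\,ds_k\cdots ds_{n-1},
\]
and put $V(T;k,n):=0$ for $n<k$.
By It\^o's formula,
\begin{equation}\label{eq:sde}
	dV(T;k,n)=V(T;k,n-1)\,dT+V(T;k,n)\,dB_n(T).
\end{equation}

Let $\theta\to\infty$ with $m=\lfloor\theta T\rfloor$.
By the invariance principle, the processes $s\mapsto\sum_{q<\theta s}\log(Y(q,i)/\theta)$ converge to $B_i(s)-s/2$.
The quantity $\theta^{-m}Q_m^{\delta_k}(n)$ is a Riemann sum, over the times of the $n-k$ jumps, of exponentials of increments of these processes.
Hence it converges in law to $V(T;k,n)$, jointly for finitely many $(k,n)$.
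The number of nonzero terms of $W$ is bounded independently of $m$.
Applying Theorem~\ref{thm:sw} to $\theta^{-m}f$ and $\theta^{-m}g$, we conclude that~\eqref{eq:sw} holds with $\sum_kf(k)V(T;k,\cdot)$ in place of $Q^f_m$, and similarly for $g$.

The next step is the intermediate disorder limit (see \cite{Ni}).
We include the argument because we also need convergence of the integral in~\eqref{eq:she}.
For $\epsilon>0$, let $[t,y]:=\lfloor t/\epsilon^2+y/\epsilon\rfloor$.
Realize the Brownian motions as
\[
	B_n(t/\epsilon)=\epsilon^{-1}\xi\big(\{(s,u):0\le s\le t,\ [s,u]=n\}\big).
\]
With $k=[0,x]$ and $n=[t,y]$, define
\[
	Z_{t,\epsilon}(x,y):=\epsilon^{-1-(n-k)}e^{-t/\epsilon^2}\,V(t/\epsilon;k,n).
\]
Let $p_\epsilon(s,u;t,y)$ be $\epsilon^{-1}$ times the probability that a Poisson variable of mean $(t-s)/\epsilon^2$ equals $[t,y]-[s,u]$.
Then~\eqref{eq:sde} becomes
\[
	Z_{t,\epsilon}(x,y)=p_\epsilon(0,x;t,y)+\int_0^t\!\!\int_\R p_\epsilon(s,u;t,y)\,Z_{s,\epsilon}(x,u)\,\xi(ds\,du).
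\]
So the $r$th chaos kernel of $Z_{t,\epsilon}(x,y)$ is $\prod_{i=0}^rp_\epsilon(s_i,u_i;s_{i+1},u_{i+1})$ on $0=s_0<\dots<s_{r+1}=t$, where $u_0=x$ and $u_{r+1}=y$.
The kernel of $Z_t(x,y)$ is the same with the heat kernel in place of $p_\epsilon$.

The functions $p_\epsilon$ are transition densities.
By Stirling's formula they converge pointwise to the heat kernel and satisfy $p_\epsilon\le C(t-s)^{-1/2}$.
Fix the times $s_i$.
By Scheff\'e's lemma the chaos kernels converge in $L^1(du_1\cdots du_r)$, and also in $L^1(du_1\cdots du_r\,dy)$.
Being uniformly bounded, they converge in the corresponding $L^2$ spaces.
In both cases the squared norms are at most $C_t\,C^{r+1}\prod_i(s_{i+1}-s_i)^{-1/2}$.
The integrals of this bound over the time simplices are summable in $r$.
By dominated convergence, $Z_{t,\epsilon}(x,y)\to Z_t(x,y)$ in $L^2(\Prob)$ for each $y$, and also in $L^2(\Prob\otimes dy)$, with norms bounded uniformly in $x$.

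Suppose that $\mu$ and $\nu$ have compact support.
By Minkowski's inequality, $Z_\epsilon^\mu:=\int Z_{t,\epsilon}(x,\cdot)\,\mu(dx)$ converges to $Z^\mu$ in the same two senses, and likewise for $\nu$.
Apply the identity for $V$ with $T=t/\epsilon$, $n=[t,y]$, $n'=[t,y']$ and
\[
	f(k)=\epsilon^{-1-(n-k)}e^{-t/\epsilon^2}\mu\{x:[0,x]=k\},\qquad
	g(k)=\epsilon^{-1-(n'-k)}e^{-t/\epsilon^2}\nu\{x:[0,x]=k\}.
\]
The two linear terms become $Z^\mu_\epsilon(y)$ and $Z^\nu_\epsilon(y')$, and $W$ becomes
\[
	\epsilon\sum_{i\ge1}Z_\epsilon^\mu(y_++\epsilon i)\,Z_\epsilon^\nu(y_-+\epsilon-\epsilon i)
	=\int_0^\infty Z_\epsilon^\mu(y_+^\epsilon+s)\,Z_\epsilon^\nu(y_-^\epsilon-s)\,ds.
\]
Here $y_\pm^\epsilon$ is the right endpoint of the interval of length $\epsilon$ on which $[t,\cdot]=[t,y_\pm]$.
By the Cauchy-Schwarz inequality and the continuity of translations in $L^2$, this converges in $L^1(\Prob)$ to the integral in~\eqref{eq:she}.
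Thus~\eqref{eq:she} holds for compactly supported measures.
Monotone convergence gives the general case, which proves Theorem~\ref{thm:she}.

\subsection{The Airy sheet}

Put $\sigma:=(t/2)^{1/3}$ and
\[
	H_t(x,y):=\sigma^{-1}\big(\log Z_t(2\sigma^2x,2\sigma^2y)+t/24\big).
\]
We use two results of Wu.
The first is that $H_t\to\Sh$ in law as $t\to\infty$, uniformly on compact subsets of $\R^2$ \cite{Wu1}.
The second is that there are absolute constants $C,c>0$ such that, for every interval $\mathcal I$ and every $\ell>0$,
\begin{equation}\label{eq:osc}
	\Prob\Big[\sup_{u,v\in\mathcal I}|X(u)-X(v)|>\ell\sqrt{|\mathcal I|}\Big]\le Ce^{-c\ell^2},
\end{equation}
where $X$ is either $\Aip$ or one of the processes $y\mapsto H_t(x,y)+(y-x)^2$.
This follows from Theorem 2.8(ii) of \cite{Wu2}, which applies to the Airy and KPZ line ensembles (see the discussion after Corollary 1.5 there).
That theorem is stated for the centered curves, but $X$ has constant mean by stationarity \cite{ACQ}.

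Apply~\eqref{eq:osc} on the intervals $[-q,q]$ with $\ell=\ell_0\sqrt q$, and sum over $q\ge1$.
It follows that for each $x$,
\begin{equation}\label{eq:tight}
	\sup_{y\in\R}\big(H_t(x,y)+|y|\big)\quad\text{is tight as }t\to\infty.
\end{equation}

Suppose first that $f$ and $g$ are supported on finite sets.
Define
\[
	H_t^f(y):=\frac1\sigma\log\sum_xe^{\sigma(f(x)+H_t(x,y))},\qquad
	M_t:=\frac1\sigma\log\left(2\sigma^2\int_0^\infty e^{\sigma(H_t^f(y_++s)+H_t^g(y_--s))}\,ds\right).
\]
Take $\mu=\sum_xe^{t/24+\sigma(f(x)-a)}\delta_{2\sigma^2x}$, and define $\nu$ in the same way from $g$ and $b$.
Theorem~\ref{thm:she} at the points $2\sigma^2y$ and $2\sigma^2y'$ reads
\[
	\E\exp\Big(-e^{\sigma(H_t^f(y)-a)}-e^{\sigma(H_t^g(y')-b)}-e^{\sigma(M_t-a-b)}\Big)
	=\E\exp\Big(-e^{\sigma(H_t^f(y)-a)}\Big)\ \E\exp\Big(-e^{\sigma(H_t^g(y')-b)}\Big).
\]

The pair $(H_t^f,H_t^g)$ converges in law to $(h^f,h^g)$, uniformly on compact sets.
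In $M_t$ we use Laplace's method for bounded $s$ and~\eqref{eq:tight} for large $s$.
This shows that $(H_t^f(y),H_t^g(y'),M_t)$ converges in law to $(h^f(y),h^g(y'),M)$.
We obtain~\eqref{eq:sheet} whenever $a$, $b$ and $a+b$ are not atoms of the three respective limits.
By right continuity it holds for all $a$ and $b$.

For general $f$, choose a sequence of points which is dense in $\{(x,f(x)):f(x)>-\infty\}$.
Let $f_r$ be the restriction of $f$ to the first $r$ of these points, and define $g_r$ similarly.
Since $\Sh$ is continuous, $h^{f_r}$ and $h^{g_r}$ increase to $h^f$ and $h^g$ at every point.
The corresponding suprema~\eqref{eq:M} increase to $M$.
So the three events in~\eqref{eq:sheet} for $(f_r,g_r)$ decrease to those for $(f,g)$.
This proves Theorem~\ref{thm:sheet}, and with it Theorem~\ref{thm:airy}.

\section{Proof of Corollaries~\ref{cor:cov} and~\ref{cor:dec}}

Suppose that $f$ is supported on $(-\infty,x]$ and $g$ on $[x',\infty)$, where $x\le x'$.
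Write $X=h^f(y)$ and $X'=h^g(y')$.
Theorem~\ref{thm:sheet} says that
\[
	\Prob[X\le a,\,X'\le b]-\Prob[X\le a]\,\Prob[X'\le b]=\Prob[X\le a,\,X'\le b,\,a+b<M].
\]
Integrate over $(a,b)\in\R^2$.
If $X$ and $X'$ are square integrable, the left side gives $\Cov(X,X')$ by Hoeffding's formula.
The right side gives the expected area of a right triangle with both legs of length $(M-X-X')_+$.
This is the equality in~\eqref{eq:cov}.

The Airy sheet satisfies the quadrangle inequality \cite{DOV}:
\[
	\Sh(x_1,y_1)+\Sh(x_2,y_2)\ge\Sh(x_1,y_2)+\Sh(x_2,y_1)\qquad\text{for }x_1\le x_2,\ y_1\le y_2.
\]
Since $y_++s\ge y$ and $y_--s\le y'$, it implies that
\[
	h^f(y_++s)\le X+\Sh(x,y_++s)-\Sh(x,y),\qquad
	h^g(y_--s)\le X'+\Sh(x',y_--s)-\Sh(x',y').
\]
Hence $M\le X+X'+\Delta$, where
\begin{equation}\label{eq:Delta}
	\Delta:=\sup_{s\ge0}\big(\Sh(x,y_++s)+\Sh(x',y_--s)\big)-\Sh(x,y)-\Sh(x',y').
\end{equation}
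Equality holds for the narrow wedges at $x$ and $x'$.
This proves the inequality in~\eqref{eq:cov}.
Monotonicity in $|u|$ is the case in which $f$ and $g$ are narrow wedges.
Monotonicity in $|v|$ follows by exchanging the arguments of $\Sh$.
This proves Corollary~\ref{cor:cov}.

For Corollary~\ref{cor:dec}, we may assume that $\varphi$ is finite somewhere on each of the two half-lines.
Realize the Airy process as $\Aip(u)=\Sh(u,0)+u^2$.
Let $f$ and $g$ equal $u^2-\varphi(u)$ on $(-\infty,0]$ and on $[d,\infty)$ respectively, and $-\infty$ elsewhere.
Take $x=0$, $x'=d$ and $y=y'=0$.
Then $E_-=\{X\le0\}$ and $E_+(\delta)=\{X'\le\delta\}$.
On the event $E_-\cap E_+(0)\cap\{\Delta\le\delta\}$ we have $M\le\delta$.
So~\eqref{eq:sheet} with $a=0$ and $b=\delta$ gives
\[
	\Prob[E_-\cap E_+(0)]\le\Prob[E_-]\,\Prob[E_+(\delta)]+\Prob[\Delta>\delta].
\]
In the present case
\[
	\Delta=\sup_{s\ge0}\big(\Aip^{(1)}(s)-\Aip^{(1)}(0)+\Aip^{(2)}(-s)-\Aip^{(2)}(0)-2ds-2s^2\big),
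\]
where $\Aip^{(1)}$ and $\Aip^{(2)}$ are two dependent Airy processes.
If $\Delta>\delta$, then for some integer $q\ge0$ one of them oscillates by more than $2^{q-1}\delta$ on $[-2^q\delta/d,\,2^q\delta/d]$.
By~\eqref{eq:osc},
\[
	\Prob[\Delta>\delta]\le2C\sum_{q\ge0}e^{-c2^qd\delta/8}.
\]
This gives the required bound when $d\delta\ge1$.
For $d\delta<1$ the bound holds after increasing $C$.
This proves Corollary~\ref{cor:dec}.

\begin{rmk}
The comparison in~\eqref{eq:cov} also holds for the KPZ equation at each fixed time.
Let $\mu$ be supported on $(-\infty,x]$ and $\nu$ on $[x',\infty)$, where $x\le x'$, and assume that $\log Z^\mu(y)$ and $\log Z^\nu(y')$ are square integrable.
Let $\mathcal R$ be the integral in~\eqref{eq:she} divided by $Z^\mu(y)Z^\nu(y')$.
Apply~\eqref{eq:she} to $u\mu$ and $v\nu$, and use $\log(\alpha/\beta)=\int_0^\infty(e^{-u\beta}-e^{-u\alpha})\,du/u$.
This gives
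\[
	\Cov\big(\log Z^\mu(y),\log Z^\nu(y')\big)
	=\E\int_0^\infty\!\!\int_0^\infty e^{-u-v}\big(1-e^{-uv\mathcal R}\big)\,\frac{du\,dv}{uv}.
\]
The integrand increases with $\mathcal R$.
Since $\log Z_t$ satisfies the quadrangle inequality \cite{AJRS}, $\mathcal R$ is largest for $\mu=\delta_x$ and $\nu=\delta_{x'}$, and so is the covariance.
\end{rmk}

\begin{rmk}
Our identities concern two heights at a common time, started from separated initial data.
We do not treat overlapping supports or different times.
Nor does~\eqref{eq:joint} give the location of the maximum in Theorem~\ref{thm:BL}, which was asked for in \cite{BL}.
\end{rmk}

\end{document}
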